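\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
{\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathbb{V}\mathrm{ar}}
\def\Cov{\mathbb{C}\mathrm{ov}}
\def\cE{\mathcal{E}}
\def\cU{\mathcal{U}}
\def\dist{\mathrm{dist}}
\def\spn{\mathrm{span}}

\title[A central limit theorem for intrinsic volumes]{A central limit theorem for the intrinsic volumes of transversal parallelotopes and spread zonoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^d$ be a convex body, and let $V_K$ be a random integer whose law is proportional to the sequence of intrinsic volumes of $K$. We consider parallelotopes with arbitrary edge lengths, in which the angle between each edge and the span of the other edges is bounded from below. We prove that for these bodies $V_K$ is asymptotically Gaussian if and only if its variance diverges, with a total variation bound that does not involve the dimension. The same holds for zonoids whose generating measure puts little mass near every subspace of dimension at most $(1+\theta)\E[V_K]$. This covers every zonoid after a smoothing of any fixed size $\epsilon$, as long as the smoothed body satisfies $\E[V_K]\leq(1-\epsilon)d$. In both classes we also determine when the Hadwiger-Wills information content is asymptotically Gaussian.

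\medskip
\noindent{\bf Keywords:} intrinsic volumes, Wills functional, zonoid, central limit theorem, Stein's method, birth-and-death dynamics.
\end{abstract}

\maketitle

\section{Introduction}

The normalised intrinsic volumes of a cube form a binomial distribution, and so they have a Gaussian shape in high dimension. We show that this shape persists for large classes of bodies that are not orthogonal products and whose only symmetry may be a centre. We begin by recalling the question.

\subsection{The intrinsic volume random variable}
In this paper a convex body is a nonempty compact convex set $K\subset\R^d$. Its intrinsic volumes $v_0(K),\ldots,v_d(K)$ are defined by the Steiner formula
$${\rm Vol}_d(K+r\mathbb{B}^d)=\sum_{k=0}^d{\rm Vol}_{d-k}(\mathbb{B}^{d-k})\,v_k(K)\,r^{d-k},\qquad r>0.$$
Their sum $W(K)$ is the Wills functional. Following \cite{LMNPT}, we let $V_K$ have the law
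$$\P(V_K=k)=v_k(K)/W(K),\qquad 0\leq k\leq d.$$
Next, let $X_K$ have the Hadwiger-Wills density $W(K)^{-1}e^{-\pi\,\dist^2(x,K)}$. Its information content is $H_K=\pi\,\dist^2(X_K,K)$, and we write $F_K=(H_K-\E[H_K])/\sqrt{\Var(H_K)}$. The two variables are linked as follows (see \cite{GN}):
\begin{equation}\label{mix}
H_K\mbox{ is distributed as a sum of $d-V_K$ independent $\Gamma(\tfrac12,1)$ variables,}
\end{equation}
the summands being independent of $V_K$.

\subsection{The question and earlier work}
Garino and Nourdin \cite{GN} asked whether and when $V_K$ satisfies a central limit theorem. They proved one for $H_K$ when ${\rm diam}(K)=O(d^\alpha)$ with $\alpha<\frac12$. In that range $V_K$ contributes a negligible part of the fluctuations in (\ref{mix}), so their theorem does not transfer to $V_K$. Kabluchko, Marynych and Prochno \cite[Conjecture 2.23]{KMP} conjecture that $V_K$ is asymptotically Gaussian for sufficiently regular sequences of bodies, leaving the meaning of regularity open. They point out that for $\ell_p$-balls this can be extracted from their exact formulas.

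For general bodies, $V_K$ is ultra log-concave \cite{Chevet,McM} and concentrated \cite{LMNPT,LT,AMM}, and Poisson approximation bounds are given in \cite{JM}. Ultra log-concavity does not force a Gaussian limit: think of a Poisson variable conditioned to lie below its mean. For convex \emph{cones} the question is settled. After the work of Goldstein, Nourdin and Peccati \cite{GNP}, Kabluchko \cite{Kab} proved that conic intrinsic volumes are asymptotically Gaussian exactly when their variance diverges. These proofs rest on a representation by a standard Gaussian vector, whose role is played here by the non-Gaussian vector $X_K$.

\subsection{Main results}
Let $N\sim\mathcal N(0,1)$, and let $N_K$ be the integer nearest to $\E[V_K]+\sqrt{\Var(V_K)}\,N$. We write $d_{TV}$ for the total variation distance. Throughout, $\theta\in(0,1]$.

\begin{definition}
A parallelotope $K=\sum_{i=1}^d[0,z_i]$, where $z_1,\ldots,z_d$ is a basis of $\R^d$, is \emph{$\theta$-transversal} if
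$$\dist\big(z_i,\spn\{z_j:j\neq i\}\big)\geq\theta\|z_i\|\quad\mbox{for all }i.$$
We set $s(K)=\sum_{i=1}^d\min(\|z_i\|,\|z_i\|^{-1})$.
\end{definition}

The condition concerns angles only. The edge lengths are arbitrary, and the Gram matrix of the edge directions may be dense and have an arbitrarily large condition number.

\begin{theorem}\label{main}
There are $c,C>0$, depending only on $\theta$, such that every $\theta$-transversal parallelotope $K$, in any dimension, satisfies
\begin{equation}\label{mainvar}
c\,s(K)\leq\Var(V_K)\leq C\,s(K)
\end{equation}
and, if $s(K)\geq2$,
\begin{equation}\label{maintv}
d_{TV}(V_K,N_K)\leq C\exp\big(-(\log s(K))^{c}\big).
\end{equation}
In particular, for a sequence $(K_n)$ of such parallelotopes with $\theta$ fixed,
\begin{equation}\label{iff}
\frac{V_{K_n}-\E[V_{K_n}]}{\sqrt{\Var(V_{K_n})}}\overset{\rm law}{\to}\mathcal N(0,1)
\quad\Longleftrightarrow\quad\Var(V_{K_n})\to\infty.
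\end{equation}
\end{theorem}

When $\theta=1$ the body is a rectangular box and $V_K$ is a sum of independent Bernoulli variables. The theorem says that the criterion $s(K_n)\to\infty$ for boxes remains exact for every $\theta>0$. The necessity in (\ref{iff}) is immediate, because an integer variable with bounded variance has an atom of mass bounded from below.

Our second result allows any number of generators. Up to translation, a \emph{zonotope} is a finite sum $\sum_i[0,z_i]$ with $z_i\neq0$. A \emph{zonoid} is a Minkowski integral $\int[0,u]\rho(du)$, with $\rho$ a finite measure on the unit sphere. Then $v_1(K)$ equals $\sum_i\|z_i\|$, respectively the total mass of $\rho$.

\begin{definition}
Put $m=(1+\theta)\E[V_K]$. We say that $K$ is \emph{$\theta$-spread} in each of the following cases.
\begin{enumerate}
\item $K=\sum_i[0,z_i]$ with all $\|z_i\|\leq1/\theta$ and, for every set $S$ of at most $m$ indices, the generators $z_i$, $i\notin S$, with $\dist(z_i,\spn\{z_j:j\in S\})<\theta\|z_i\|$ have total length at most $1$.
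\item $K=\int[0,u]\rho(du)$ and $\rho\{u:\dist(u,E)<\theta\}\leq1$ for every linear subspace $E$ of dimension at most $m$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main2}
There are $c,C>0$, depending only on $\theta$, such that every $\theta$-spread body $K$ with $v_1(K)\geq2$ satisfies $\E[V_K]\geq c\,v_1(K)-1$ and
$$d_{TV}(V_K,N_K)\leq C\exp\big(-c\sqrt{\log v_1(K)}\big).$$
In particular, (\ref{iff}) holds for sequences of $\theta$-spread bodies with $\theta$ fixed.
\end{theorem}

Any zonoid can be brought within reach of this theorem by a small smoothing, at the scales where $\E[V_K]$ is not too close to $d$. Let $h_K$ be the support function of $K$, let $g$ be a standard Gaussian vector in $\R^d$, and define $K_\epsilon$ by
$$h_{K_\epsilon}(y)=\E\big[h_K(y+\epsilon\|y\|g/\sqrt d)\big].$$
The Hausdorff distance between $K$ and $K_\epsilon$ is at most $\epsilon$ times the mean width of $K$.

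\begin{corollary}\label{smooth}
Let $\epsilon\in(0,1)$ and let $K\subset\R^d$ be any zonoid such that $2\leq\E[V_{K_\epsilon}]\leq(1-\epsilon)d$. Then
$$d_{TV}(V_{K_\epsilon},N_{K_\epsilon})\leq C\exp\Big(-c\sqrt{\log\E[V_{K_\epsilon}]}\Big),$$
where $c,C>0$ depend only on $\epsilon$.
\end{corollary}

In both classes we also obtain the limit theorem of \cite{GN} with no assumption on the diameter.

\begin{corollary}\label{info}
Fix $\theta$, and let each $K_n\subset\R^{d_n}$ be a $\theta$-transversal parallelotope or a $\theta$-spread body. Then $d_{TV}(F_{K_n},N)\to0$ if and only if $d_n-\E[V_{K_n}]\to\infty$.
\end{corollary}

\subsection{Sketch of the proofs}
For a zonotope, $V_K$ is the size of a random set $S$ of generators, chosen with probability proportional to the volume that it spans. With squared volumes, $S$ would be determinantal and $|S|$ would be a sum of independent Bernoulli variables. No such representation is available for the volumes themselves, and we use a birth-and-death chain on $S$ instead.

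As in the Malliavin-Stein method \cite{NP}, inverting the generator of this chain produces a Stein kernel. We control it through second differences, in the spirit of \cite{Cha}. These can be estimated only for short times, so we build an approximate inverse from short times by means of Chebyshev polynomials, a device familiar from \cite{Carne}. Three geometric facts make this scheme work.
\begin{itemize}
\item All the generators interact, and in the worst case the total interaction felt by one of them is of the order of the system size $s$. For a typical $S$ it is only $O(\log s)$, because $S$ contains an independent sample of the generators, which screens the directions that they share.
\item The interactions of three generators are too large to be summed in absolute value. Their leading term is a product of three cosines, which can be summed as a matrix product.
\item Long edges are usually present, so we record their absence. They become short edges of the dual parallelotope. Combining the Poincar\'e inequalities of the two parallelotopes through a localisation process gives a weak Poincar\'e inequality for the mixed system.
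\end{itemize}

\subsection{Organisation of the paper}
Section \ref{prelim} collects the tools. Section \ref{comments} gives an example, deduces the two corollaries and states what remains open. Section \ref{stein} develops Stein's method for random sets. Theorems \ref{main} and \ref{main2} are proved in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{Birth-and-death dynamics}
Let $I$ be a finite set, and let $A$ be a random subset of $I$ whose law $\mu$ has a support that is closed under taking subsets. Write $A+i=A\cup\{i\}$, $A-i=A\setminus\{i\}$ and $D_if(A)=f(A+i)-f(A)$. The birth rates are
$$c_i(A)=\mu(A+i)/\mu(A)\quad\mbox{if $i\notin A$ and $\mu(A)>0$},$$
and $c_i(A)=0$ otherwise. Functions with no argument are evaluated at $A$. The generator
$$Lf=\sum_{i}c_iD_if+\sum_{i\in A}\big(f(A-i)-f(A)\big)$$
is reversible for $\mu$ and irreducible on its support. Its Dirichlet form is
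$$\cE(f,g)=-\E[fLg]=\E\sum_ic_iD_if\,D_ig,\qquad\cE(f)=\cE(f,f).$$
We shall often use the identities
\begin{equation}\label{sym}
\E[c_i]=\P(i\in A),\qquad c_i\,D_ic_l=c_l\,D_lc_i.
\end{equation}

For $U\subset I$, let $L^U$ be the generator on subsets of $I\setminus U$ with birth rates $c_l(A\cup U)$. It is reversible for the measure $A\mapsto\mu(A\cup U)$. The product rule gives, for distinct $i,j\notin A$,
\begin{align}
D_iLf&=(L^{\{i\}}-1)D_if+\sum_lD_ic_l\,D_lf,\label{com1}\\
D_iD_jLf&=(L^{\{i,j\}}-2)D_iD_jf+\sum_lD_iD_jc_l\,D_lf\label{com2}\\
&\quad+\sum_l\big\{D_jc_l(A+i)\,D_iD_lf+D_ic_l(A+j)\,D_jD_lf\big\}.\notag
\end{align}
Since $\E[(Lf)^2]=-\cE(f,Lf)$ and $-L^{\{i\}}$ is nonnegative, (\ref{com1}) yields the Bochner inequality of \cite{BCDP}:
\begin{equation}\label{bochner}
\E[(Lf)^2]\geq\cE(f)-\E\sum_{i,l}c_i\,D_ic_l\,D_if\,D_lf.
\end{equation}
Equality holds when $f$ is linear, that is, $f(A)=\sum_{i\in A}\beta_i$. In that case we also have $\cE(f)=\sum_i\beta_i^2\,\P(i\in A)$.

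\subsection{Zonotopes}
Let $K=\sum_{i\in I}[0,z_i]$, let $G$ be the Gram matrix of the $z_i$, and denote by $G_S$ its principal submatrices. It is classical (see \cite[Section 5.3]{Schneider}) that
$$v_k(K)=\sum_{|S|=k}\sqrt{\det G_S}.$$
Thus $V_K$ is distributed as $|S|$, where $S\subset I$ has law proportional to $\sqrt{\det G_S}$. We call $S$ the \emph{random set of $K$}. Let $P=P_S$ be the orthogonal projection onto $\spn\{z_j:j\in S\}$, and let $Q={\rm Id}-P$. The birth rates of $S$ are $c_i=\|Qz_i\|$. When $c_i>0$ we put $w_i=Qz_i/c_i$.

This family of laws is stable under three operations. Conditioning on $i\notin S$ deletes $z_i$. Conditioning on $i\in S$, and then discarding $i$, projects the other generators onto $z_i^\perp$. Weighting the event $\{i\in S\}$ by a positive factor rescales $z_i$.

Suppose that $(z_i)$ is a basis, with dual basis $(z_i^*)$. Jacobi's identity $\det G_S=\det G\,\det(G^{-1})_{I\setminus S}$ shows that
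\begin{equation}\label{dual}
I\setminus S\mbox{ is the random set of }\textstyle\sum_i[0,z_i^*].
\end{equation}

The next lemma uses the positive definiteness argument of \cite{KKO}. See \cite{ALOV} for mixing results on powers of determinants.

\begin{lemma}\label{gap}
The random set of any zonotope $K$ satisfies $\Var(f)\leq\cE(f)$ for all $f$. In particular, $\Var(V_K)\leq\E[V_K]\leq v_1(K)$.
\end{lemma}
\begin{proof}
If $c_i,c_l>0$, then $-c_iD_ic_l=c_ic_l\big(1-\sqrt{1-\langle w_i,w_l\rangle^2}\big)$, and otherwise $c_iD_ic_l=0$. The Taylor coefficients of $1-\sqrt{1-x}$ are nonnegative, so this matrix is positive semidefinite by Schur's product theorem. By (\ref{bochner}), every nonzero eigenvalue of $-L$ is at least $1$. The last assertion follows from (\ref{sym}) and $c_i\leq\|z_i\|$.
\end{proof}

\subsection{Two probabilistic lemmas}
A \emph{Bernoulli set} with parameters $(p_i)$ contains each $i$ independently with probability $p_i$. Suppose that a random set $A$ contains each $i$ with conditional probability at least $p_i$, given the status of all the other indices. Revealing the indices one at a time then couples $A$ with a Bernoulli set $B\subset A$.

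Estimates like the following one are used in low-rank matrix approximation, see \cite{Bach}.

\begin{lemma}\label{sample}
There is an absolute constant $C_0$ with the following property. Let $\|u_i\|\leq1$, let $s\geq2$, and let $B$ be a Bernoulli set with $\sum_ip_i\leq s$. With probability at least $1-s^{-260}$,
$$\sum_ip_i\langle u_i,y\rangle^2\leq2\sum_{i\in B}\langle u_i,y\rangle^2+C_0(\log s)\|y\|^2\quad\mbox{for all }y.$$
\end{lemma}
\begin{proof}
We use \cite[Theorem 7.7.1]{Tropp}. It states that if the $X_i$ are independent centred symmetric matrices with $X_i\preceq b\,{\rm Id}$ and $\sum_i\E[X_i^2]\preceq\Sigma$, then for $x\geq\|\Sigma\|^{1/2}+b/3$,
$$\P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\geq x\Big)\leq\frac{4\,{\rm Tr}\,\Sigma}{\|\Sigma\|}\exp\Big(\frac{-x^2/2}{\|\Sigma\|+bx/3}\Big).$$
Let $t=C_0\log s\geq18$, $M=\sum_ip_iu_iu_i^T$ and $\tilde u_i=(M+t)^{-1/2}u_i$. Take $X_i=(p_i-\mathbf 1_{i\in B})\tilde u_i\tilde u_i^T$, $b=1/t$, $x=1/2$ and $\Sigma=t^{-1}(M(M+t)^{-1}+ee^T)$, where $e$ is any unit vector. Then $1\leq t\|\Sigma\|\leq2$ and $t\,{\rm Tr}\,\Sigma\leq s+1$. Hence $M-\sum_{i\in B}u_iu_i^T\preceq\frac12(M+t)$ outside an event of probability at most $4(s+1)e^{-t/18}$.
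\end{proof}

We write $d_W$ for the Wasserstein distance, which is the $L^1$ distance between distribution functions.

\begin{lemma}\label{upgrade}
If $Y$ and $Y'$ have densities whose variation on $\R$ is at most $M$, then $d_{TV}(Y,Y')\leq2\sqrt{M\,d_W(Y,Y')}$. Consequently, for every convex body $K$ with $\sigma^2=\Var(V_K)>0$,
$$d_{TV}(V_K,N_K)^2\leq8\Big(d_W\Big(\frac{V_K-\E[V_K]}\sigma,N\Big)+\frac1\sigma\Big).$$
\end{lemma}
\begin{proof}
Convolution with the uniform law on $[0,h]$ moves each density by at most $hM$ in $L^1$. The two convolved densities are within $2d_W/h$ of each other in $L^1$. Optimising in $h$ gives the first claim. Since $V_K$ is log-concave, it is unimodal, and its atoms are at most $1/\sigma$ by \cite{BMM}. So the first claim applies, with $M=2$, to $N$ and $(V_K+U-\E[V_K])/\sigma$, where $U$ is independent and uniform on $[-\frac12,\frac12]$. It remains to rescale and round.
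\end{proof}

\section{Further comments}\label{comments}

\subsection{Stationary Gaussian sequences}
Let $(u_i)_{i\in\mathbb Z}$ be a stationary Gaussian sequence of unit variance, seen as a family of vectors in $L^2$. Assume that it has a spectral density whose reciprocal is integrable. By Kolmogorov's interpolation formula, each $u_i$ is at a fixed distance $\theta>0$ from the span of the others. Theorem \ref{main} therefore applies to $\sum_{i=1}^d[0,x_iu_i]$, uniformly in $d$ and in the lengths $x_i>0$. This includes the increments of a fractional Brownian motion of any Hurst index. Note that a parallelotope with $d$ unit edges has diameter at least $\sqrt d$, and so lies outside the range of \cite{GN}.

\subsection{Proof of Corollary \ref{smooth}}
Constants depend on $\epsilon$ only. We may assume that $d$ is large, since $\E[V_{K_\epsilon}]\leq d$. After a translation, $h_K(y)=\frac12\int|\langle u,y\rangle|\rho(du)$. Then
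$$h_{K_\epsilon}(y)=\frac12\int\E|\langle\xi_u,y\rangle|\,\rho(du),\qquad\xi_u=u+\epsilon g/\sqrt d.$$
So $K_\epsilon$ is a zonoid. Its generating measure $\rho_\epsilon$ is the law of $\xi_u/\|\xi_u\|$, weighted by $\|\xi_u\|$ and integrated against $\rho$. Its mass $s=v_1(K_\epsilon)$ is at least that of $\rho$.

Take $\theta=\epsilon^2/6$. A subspace $E$ of dimension at most $(1+\theta)(1-\epsilon)d$ has codimension at least $\epsilon d/2$. By Anderson's inequality and chi-square tail bounds, $\dist(\xi_u,E)\geq\epsilon^{3/2}/2$ and $\|\xi_u\|\leq3$ outside an event of probability $Ce^{-cd}$. The Cauchy-Schwarz inequality gives
$$\rho_\epsilon\{u:\dist(u,E)<\theta\}\leq Cse^{-cd}.$$
Thus $K_\epsilon$ is $\theta$-spread if $s\leq d^2$.

If we had $s>d^2$, we could shrink $K$ until $s=d^2$. This decreases $\E[V_{K_\epsilon}]$, by homogeneity of the intrinsic volumes. The shrunken body would be $\theta$-spread, and Theorem \ref{main2} would give $d\geq cd^2-1$, which is false for large $d$. So Theorem \ref{main2} applies to $K_\epsilon$, and we conclude since $s\geq\E[V_{K_\epsilon}]$.\qed

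\subsection{Proof of Corollary \ref{info}}
We drop the index $n$, and put $\delta=d-\E[V_K]$ and $\sigma^2=\Var(V_K)$. By (\ref{mix}), $\E[H_K]=\delta/2$ and $\Var(H_K)=\delta/2+\sigma^2/4$. Hence $F_K\geq-\sqrt{\delta/2}$, so the condition $\delta\to\infty$ is necessary.

Assume that $\delta\to\infty$. Every convex body satisfies $\sigma^2\leq2\delta$ (see \cite{LT}), so $(d-V_K)/\delta\to1$ in probability. Realise $H_K$ as in (\ref{mix}) and write
$$H_K-\E[H_K]=\Big(H_K-\frac{d-V_K}2\Big)-\frac{V_K-\E[V_K]}2.$$
Conditionally on $V_K$, the classical central limit theorem shows that the first term, divided by $\sqrt{\delta/2}$, is asymptotically standard Gaussian and independent of $V_K$. Along subsequences where $\sigma$ is bounded, the second term is negligible. Along subsequences where $\sigma\to\infty$, it is asymptotically Gaussian by (\ref{iff}). Therefore $F_K\to N$ in law.

The event $\{d-V_K\geq\delta/2\}$ has probability tending to $1$. Given this event, the density of $H_K$ is a mixture of unimodal densities bounded by $C/\sqrt\delta$. The conditional density of $F_K$ thus has uniformly bounded variation. As its second moment is bounded, the conditional law converges to that of $N$ in $d_W$, and Lemma \ref{upgrade} concludes the proof.\qed

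\subsection{What remains open}
We do not know whether (\ref{iff}) holds for all zonoids. Our argument needs the matrix $\Phi_S$ of Proposition \ref{criterion} to have a small norm, and this can fail when $S$ nearly fills a subspace that carries many generators. We also make no claim that our rates are optimal.

\section{Stein's method for random sets}\label{stein}

In this section the constants $c,C$ are absolute, and $\|f\|_p$ is the norm of $L^p(\mu)$. The numerical exponents are chosen for convenience.

\subsection{A bound in Wasserstein distance}
Given $s\geq2$ and $\Lambda\geq1$, call a set $A$ \emph{good} if
\begin{align}
&\sum_l|D_ic_l|\leq\Lambda\quad\mbox{for all $i$ with $c_i>0$},\label{good1}\\
&\sum_{i,j}c_i\,c_j(A+i)\Big|\sum_lb_l\,D_iD_jc_l\Big|\leq\Lambda^2s\quad\mbox{for all }b\in[-1,1]^I.\label{good2}
\end{align}
Call it \emph{bad} otherwise. It is essential that the sum over $l$ in (\ref{good2}) is inside the absolute value.

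\begin{proposition}\label{steinprop}
Let $\gamma\in[1/\Lambda,1]$, and assume the following.
\begin{enumerate}
\item[(H1)] $\sum_ic_i(A)\leq s$ for all $A$, and $\E|A|\geq s/\Lambda$.
\item[(H2)] $\Var(f)\leq\gamma^{-1}\cE(f)+s^{-12}\|f\|_4^2$ for all $f$.
\item[(H3)] $\P(A\mbox{ is bad})\leq s^{-250}$.
\end{enumerate}
Let $V=\sum_{i\in A}\varepsilon_i$ with fixed signs $\varepsilon_i=\pm1$, let $\sigma^2=\Var(V)$ and let $F=(V-\E[V])/\sigma$. Then
$$d_W(F,N)+\frac1\sigma\leq C\Lambda^4s^{-c\sqrt{\gamma/\Lambda}}.$$
\end{proposition}

\begin{proof}
\textit{\underline{Step 1: First estimates}}.
By (H1), $\sum_l|D_ic_l|\leq2s$ for every $A$. Moreover, the $r$th factorial moment of $|A|$ is at most $s^r$, so $\E[|A|^4]\leq Cs^4$. The equality case of (\ref{bochner}) gives
$$\E[(LV)^2]\leq(1+\Lambda)\E|A|+2s^{-248}\leq3\Lambda\,\E|A|.$$
Since $\E|A|=\cE(V)\leq\sigma\|LV\|_2$, we obtain
\begin{equation}\label{sigma}
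\sigma^2\geq s/(3\Lambda^2).
\end{equation}
This settles the term $1/\sigma$. As $d_W(F,N)\leq2$, we may assume that $\Lambda\leq s^{1/10}$, and then $\sigma\geq\frac12$.

Let $\mathcal F$ be the class of centred functions $f$ with $|D_if|\leq1$ everywhere, for all $i$. They satisfy $\|f\|_4\leq Cs$. Put $f_t=e^{tL}f$ and $t_0=(\log s)/(50\Lambda)$. Run two copies of the chain from $A$ and $A+i$, with the same death clocks. An index at which they differ is either $i$ or was born in one of the copies. Therefore
\begin{equation}\label{crude}
|D_if_t|\leq1+2st\leq s^2\qquad(f\in\mathcal F,\ t\leq t_0).
\end{equation}

\medskip
\textit{\underline{Step 2: First differences}}.
Let $f\in\mathcal F$, $b_i=D_if_t$ and $\Psi(t)=\E\sum_ic_ib_i^{100}$. We differentiate using (\ref{com1}). The term containing $L^{\{i\}}-1$ is nonpositive, because $\mu(A)c_i(A)=\mu(A+i)$ is reversible for $L^{\{i\}}$. On good sets, Young's inequality, (\ref{sym}) and (\ref{good1}) give
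$$\sum_{i,l}c_i|D_ic_l|\,|b_i|^{99}|b_l|\leq\Lambda\sum_ic_ib_i^{100}.$$
On bad sets the left side is at most $2s^{202}$, by (\ref{crude}). Hence $\Psi'\leq100\Lambda\Psi+C$ on $[0,t_0]$. Since $\Psi(0)\leq s$, we get $\Psi\leq Cs^3$ there. It follows that, for $t\leq t_0$,
\begin{equation}\label{trunc}
\E\sum_ic_i|b_i|\mathbf 1_{\{|b_i|>s^{0.1}\}}\leq Cs^{-6},\qquad\E\sum_ic_i|b_i|\leq Cs^{1.1}.
\end{equation}

\medskip
\textit{\underline{Step 3: Second differences}}.
Now take $f=V-\E[V]$, and set
$$\Xi(t)=\E\sum_{i,j}c_i\,c_j(A+i)\,|D_iD_jf_t|,$$
so that $\Xi(0)=0$. We differentiate, for almost every $t\leq t_0$, using (\ref{com2}). The term containing $L^{\{i,j\}}-2$ is nonpositive, since $L^{\{i,j\}}$ generates a contraction on $L^1$ of its reversible measure.

By (\ref{sym}), each of the two terms in braces in (\ref{com2}) contributes at most
$$\sum_A\sum_{i\notin A}\mu(A+i)\sum_lc_l(A+i)\,|D_iD_lf_t(A)|\sum_j|D_lc_j(A+i)|.$$
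The part where $A+i$ is good is at most $\Lambda\Xi$. The rest is at most $4s^4\,\E[|A|\mathbf 1_{\{A\ {\rm bad}\}}]\leq C$.

For the remaining term, note that every $A$ satisfies
$$\sum_{i,j}c_i\,c_j(A+i)\,|D_iD_jc_l|\leq4s^2c_l.$$
Indeed, expand $D_iD_jc_l$ into four terms. In each product, change the order of the births so that $c_l(A)$ is a factor, and use (H1) twice. Now split $b_l$ according to whether $|b_l|\leq s^{0.1}$. By (\ref{good2}) and (H3), the bounded part contributes at most $C\Lambda^2s^{1.1}$. By (\ref{trunc}), the other part contributes at most $C$. Thus $\Xi'\leq2\Lambda\Xi+C\Lambda^2s^{1.1}$, and
\begin{equation}\label{second}
\Xi(t)\leq C\Lambda s^{1.14}\qquad(t\leq t_0).
\end{equation}

\medskip
\textit{\underline{Step 4: An approximate inverse of $-L$}}.
Let $f\in\mathcal F$. Since $\|f_t\|_4\leq Cs$ and $\frac d{dt}\|f_t\|_2^2=-2\cE(f_t)$, (H2) gives
$$\|f_t\|_2^2\leq Cs^2e^{-2\gamma t}+Cs^{-10}\qquad(t\geq0).$$
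Choose $t$ with $e^{\gamma t}=s^6$. We see that the spectral measure of $f$ for $-L$ gives mass at most $Cs^{-4}$ to $[0,\gamma/2]$.

Let $n=\lfloor(\log s)/50\rfloor$ and $r=e^{-\gamma/(2\Lambda)}$. With $\mathsf T_n$ the $n$th Chebyshev polynomial, set
$$p(x)=\frac{\mathsf T_n(x/r)}{\mathsf T_n(1/r)}=\sum_{k=0}^n\alpha_kx^k.$$
Then $p(1)=1$ and $|p|\leq1$ on $[0,1]$, while $|p|\leq2(1+\sqrt{\gamma/\Lambda})^{-n}$ on $[0,r]$. Also $\sum_k|\alpha_k|\leq r^{-n}(1+\sqrt2)^n\leq4^n$. Define
$$\cU f=\sum_{k=0}^n\alpha_k\int_0^{k/\Lambda}f_t\,dt=\int f_t\,\nu(dt).$$
The signed measure $\nu$ is carried by $[0,t_0]$, and $|\nu|$ has mass at most $n4^n\leq Cs^{0.04}$. We have $f+L\cU f=p(e^{L/\Lambda})f$. Splitting the spectrum at $\gamma/2$, we obtain for $f\in\mathcal F$ with $\|f\|_2\leq\sigma$
\begin{equation}\label{inverse}
\|f+L\cU f\|_2\leq\epsilon\sigma,\qquad\cE(\cU f)\leq C\Lambda\sigma^2,\qquad\mbox{where }\epsilon=Cs^{-c\sqrt{\gamma/\Lambda}}.
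\end{equation}
For the second bound, note that $\cU$ multiplies an eigenfunction of eigenvalue $\lambda$ by a number of modulus at most $\min(2/\lambda,Cs^{0.04})$.

\medskip
\textit{\underline{Step 5: Stein's equation}}.
By \cite[Lemma 2.4]{CGS}, $d_W(F,N)$ is at most the supremum of $|\E[Fg(F)-g'(F)]|$ over functions with $|g|,|g'|,|g''|\leq2$. Fix such a $g$, and put
$$u=\cU(V-\E[V]),\qquad\Gamma=\sum_ic_i\varepsilon_iD_iu.$$
For $i\notin A$ we have $D_i[g(F)]=\varepsilon_ig'(F)/\sigma+O(\sigma^{-2})$. So (\ref{inverse}) and (\ref{trunc}) give
\begin{align*}
\E[Fg(F)]&=\sigma^{-1}\cE(u,g(F))+O(\epsilon)\\
&=\sigma^{-2}\E[\Gamma g'(F)]+O(\epsilon+s^{1.14}\sigma^{-3}).
\end{align*}
By (\ref{inverse}) and (\ref{sigma}) we also have
$$\E[\Gamma]=\cE(u,V)=\sigma^2(1+O(\epsilon)),\qquad\|\Gamma\|_2^2\leq s\,\cE(u)\leq C\Lambda^3\sigma^4.$$

It remains to bound $\Cov(\Gamma,g'(F))$. The function $f=\frac\sigma2(g'(F)-\E[g'(F)])$ belongs to $\mathcal F$ and satisfies $\|f\|_2\leq\sigma$. Using (\ref{inverse}) once more,
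$$\sigma^{-2}\Cov(\Gamma,g'(F))=2\sigma^{-3}\cE(\Gamma,\cU f)+O(\Lambda^{3/2}\epsilon).$$
Now
$$D_j\Gamma=\sum_i\varepsilon_i\big(c_i(A+j)D_iD_ju+D_jc_i\,D_iu\big).$$
We apply (\ref{second}) to the first term. To the second we apply (\ref{sym}), (\ref{good1}) and (\ref{trunc}) on good sets, and (\ref{crude}) on bad sets. This gives $\E\sum_jc_j|D_j\Gamma|\leq C\Lambda s^{1.18}$. Moreover, $|D_j\Gamma|\leq Cs^4$ everywhere by (\ref{crude}). Splitting $D_jf_t$ at the level $s^{0.1}$ as in (\ref{trunc}), we get
$$|\cE(\Gamma,\cU f)|\leq Cs^{0.04}\big(s^{0.1}\Lambda s^{1.18}+s^4s^{-6}\big)\leq C\Lambda s^{1.32}.$$
Collecting the terms and using (\ref{sigma}), we find $d_W(F,N)\leq C(\Lambda^{3/2}\epsilon+\Lambda^4s^{-0.18})$.
\end{proof}

\subsection{Square roots of determinants}
Fix a set $A$ with $\mu(A)>0$ and $\sum_ic_i\leq s$. Only the indices with $c_i>0$ contribute to (\ref{good1}) and (\ref{good2}), and we restrict to them. Assume that, for every set $U$ of such indices,
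\begin{equation}\label{detform}
\mu(A\cup U)=\mu(A)\sqrt{\det\tau_U}\,\prod_{i\in U}c_i,
\end{equation}
where the matrix $\tau$ satisfies $\tau_{ii}=1$ and $\tau_{ji}=e_ie_j\tau_{ij}$ for some signs $e_i$. Let $\omega_{ij}$ and $\omega_{ijl}$ be the square roots of the corresponding principal minors of $\tau$. They are zero when an index is repeated.

\begin{lemma}\label{det}
Let $M_{ij}=\sqrt{c_ic_j}\,\tau_{ij}$. Assume that, for all $i,j$,
\begin{equation}\label{reg}
\|M\|\leq\Lambda_0,\qquad\sum_lc_l\tau_{il}^2\leq\Lambda_0,\qquad\sum_lc_l|\omega_{ijl}-\omega_{ij}|\leq\Lambda_0.
\end{equation}
Then $A$ is good for every $\Lambda\geq C\Lambda_0$.
\end{lemma}
\begin{proof}
Let $\delta_{ij}=1-\omega_{ij}$. Then $|\delta_{ij}|\leq|1-\omega_{ij}^2|=\tau_{ij}^2$. Since $D_ic_l=-c_l\delta_{il}$, (\ref{good1}) follows.

The quantities
$$t_{ijl}=\tau_{ij}\tau_{jl}\tau_{li},\qquad R_{ijl}=\omega_{ijl}-1+\delta_{ij}+\delta_{il}+\delta_{jl}-t_{ijl}$$
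are symmetric in their indices. By (\ref{detform}),
\begin{align*}
c_i\,c_j(A+i)\,D_iD_jc_l&=c_ic_jc_l\big(\omega_{ijl}-\omega_{ij}(\omega_{il}+\omega_{jl}-1)\big)\\
&=c_ic_jc_l\big(t_{ijl}-\delta_{ij}(\delta_{il}+\delta_{jl})+R_{ijl}\big).
\end{align*}
The Hilbert-Schmidt norm of $M$ satisfies $\|M\|_{HS}^2\leq s\Lambda_0$. So the contribution of $t_{ijl}$ to (\ref{good2}) is
$$\sum_{i,j}|M_{ij}|\,\big|(M\,{\rm diag}(b)\,M)_{ji}\big|\leq\|M\|_{HS}^2\|M\|\leq s\Lambda_0^2.$$
The next term contributes at most $2s\Lambda_0^2$, because
\begin{equation}\label{tree}
\sum_{i,j,l}c_ic_jc_l\,\tau_{ij}^2\tau_{il}^2\leq s\Lambda_0^2.
\end{equation}
It remains to show that $\sum c_ic_jc_l|R_{ijl}|\leq Cs\Lambda_0^2$.

Suppose first that $|\tau_{ij}|>\frac14$. Writing $R_{ijl}=\omega_{ijl}-\omega_{ij}+\delta_{il}+\delta_{jl}-t_{ijl}$, we get
$$\sum_lc_l|R_{ijl}|\leq(3+|\tau_{ij}|)\Lambda_0\leq52\,\tau_{ij}^2\Lambda_0.$$
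By symmetry, the triples containing such a pair contribute at most $Cs\Lambda_0^2$.

For any other triple, the numbers $x_1=\tau_{ij}\tau_{ji}$, $x_2=\tau_{il}\tau_{li}$ and $x_3=\tau_{jl}\tau_{lj}$ have modulus at most $\frac1{16}$, and $t=t_{ijl}$ satisfies $t^2=x_1x_2x_3$. With $x=x_1+x_2+x_3$ and $\varphi(y)=\sqrt{1-y}-1$, we have
$$R_{ijl}=\big[\varphi(x-2t)-\varphi(x)-t\big]+\big[\varphi(x)-\varphi(x_1)-\varphi(x_2)-\varphi(x_3)\big].$$
The first bracket is $O(|tx|+t^2)$, and $|t|$ is at most the sum of any two of the $|x_k|$. Hence both brackets are $O(|x_1x_2|+|x_1x_3|+|x_2x_3|)$, and we conclude by (\ref{tree}).
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{main2}}\label{proofs}

We begin with a criterion valid for all zonotopes.

\begin{proposition}\label{criterion}
Let $K$ be a zonotope with $s=v_1(K)\geq2$, let $S$ be its random set, and put $\Phi_S=\sum_{i:c_i>0}c_iw_iw_i^T$. If $\Lambda\geq1$ satisfies $\E[V_K]\geq s/\Lambda$ and $\P(\|\Phi_S\|>\Lambda)\leq s^{-250}$, then
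$$d_{TV}(V_K,N_K)\leq C\Lambda^2s^{-c/\sqrt\Lambda},$$
with absolute constants $c,C>0$.
\end{proposition}
\begin{proof}
Formula (\ref{detform}) holds with $\tau_{ij}=\langle w_i,w_j\rangle$. We have $\|M\|=\|\Phi_S\|$ and $\sum_lc_l\tau_{il}^2=\langle w_i,\Phi_Sw_i\rangle$. If $\Pi$ is the projection onto $\spn\{w_i,w_j\}$, then $\omega_{ijl}=\omega_{ij}\sqrt{1-\|\Pi w_l\|^2}$. Therefore
$$\sum_lc_l|\omega_{ijl}-\omega_{ij}|\leq{\rm Tr}(\Pi\Phi_S)\leq2\|\Phi_S\|.$$
By Lemmas \ref{gap} and \ref{det}, Proposition \ref{steinprop} applies with $\gamma=1$ and with $C\Lambda$ in place of $\Lambda$. We conclude by Lemma \ref{upgrade}.
\end{proof}

From now on the constants may depend on $\theta$. We write $z_i=x_iu_i$ with $x_i>0$ and $\|u_i\|=1$.

\subsection{Proof of Theorem \ref{main2}}
Put $s=v_1(K)$ and $m=(1+\theta)\E[V_K]$. In Steps 1 and 2, $K$ is a zonotope as in case (1) of the definition.

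\medskip
\textit{\underline{Step 1: The size of $S$}}.
Markov's inequality gives $\P(|S|\leq m)\geq\theta/2$. Since $c_i\leq x_i\leq1/\theta$, removing $i$ shows that
$$\P(i\in S,|S|\leq m)\leq\theta^{-1}\P(i\notin S,|S|\leq m).$$
Hence $\P(i\notin S,|S|\leq m)\geq\theta^2/4$. When $|S|\leq m$, the hypothesis gives $\sum_ic_i\geq\theta\sum_{i\notin S}x_i-1$. Therefore
$$\E[V_K]=\E\sum_ic_i\geq\theta^3s/4-1.$$
We may now assume that $s$ is large. An ultra log-concave variable $V$ satisfies $\E[e^{tV}]\leq\exp((e^t-1)\E[V])$, see \cite{AMM}. It follows that $\P(|S|>m)\leq e^{-cs}$.

\medskip
\textit{\underline{Step 2: Screening}}.
We construct the stationary chain $(S_t)_{0\leq t\leq1}$ as follows. Each index $i$ has a death clock of rate $1$. It also receives proposals at rate $x_i$, each carrying an independent uniform mark in $[0,1]$. A proposal adds $i$ to the current set if its mark is smaller than the current value of $\|Qu_i\|$.

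Let $B$ be the set of indices whose death clock does not ring and which receive a proposal with mark below $\theta$. This is a Bernoulli set, with
$$p_i=e^{-1}(1-e^{-\theta x_i})\in[\theta x_i/6,\,x_i].$$
Call a proposal \emph{blocked} if, just before it is made, $i$ is absent and $\|Qu_i\|<\theta$. Every index of $B\setminus S_1$ has received a blocked proposal. While $|S_t|\leq m$, blocked proposals arrive at rate at most $1$, so their number is dominated by a Poisson variable of mean $1$. The expected number of proposals made while $|S_t|>m$ is at most $se^{-cs}$.

Consequently, with probability at least $1-s^{-250}$, we have $|S_1|\leq m$ and $|B\setminus S_1|\leq C\log s$, and the conclusion of Lemma \ref{sample} holds. On this event, every unit vector $y$ orthogonal to the $u_j$, $j\in S_1$, satisfies $\sum_ix_i\langle u_i,y\rangle^2\leq C\log s$. Treating separately the indices with $\|Qu_i\|<\theta$, and using $|\langle u_i,y\rangle|\leq\|Qu_i\|$ for them, we get
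$$\langle y,\Phi_{S_1}y\rangle=\sum_{i:c_i>0}x_i\frac{\langle u_i,y\rangle^2}{\|Qu_i\|}\leq1+\theta^{-1}\sum_ix_i\langle u_i,y\rangle^2\leq C\log s.$$
So Proposition \ref{criterion} applies with $\Lambda=C\log s$, and it gives the announced bound.

\medskip
\textit{\underline{Step 3: Zonoids}}.
In case (2), partition the sphere into finitely many cells of diameter less than $\theta/2$. Move the mass of each cell to one of its points, and cut the resulting segments into pieces of length at most $1$. As the mesh tends to zero, these zonotopes converge to $K$, and so do their intrinsic volumes. They are therefore $(\theta/2)$-spread once the mesh is small, and the bounds pass to the limit. Finally, (\ref{iff}) follows because $\Var(V_K)\leq v_1(K)$.\qed

\subsection{Proof of Theorem \ref{main}}
Let $(u_i^*)$ be the basis dual to $(u_i)$. Transversality means that $\|u_i^*\|\leq1/\theta$. Call $i$ \emph{long} if $x_i>1$ and \emph{short} otherwise, and let $J$ be the set of long indices. With $S$ the random set of $K$, put
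$$\eta=S\setminus J,\qquad\zeta=J\setminus S,\qquad A=\eta\cup\zeta.$$
Then $V_K=|J|+|\eta|-|\zeta|$. We shall apply Proposition \ref{steinprop} to $A$. From now on $\mu$, $c_i$ and $\cE$ refer to the law of $A$. Set $a_i=\min(x_i,1/x_i)$ and $s=s(K)/\theta$.

\medskip
\textit{\underline{Step 1: The birth rates}}.
Let $\hat u_i=u_i$ if $i$ is short and $\hat u_i=u_i^*$ if $i$ is long. For $i,j\notin A$, set
$$y_i=\begin{cases}Qu_i&\mbox{if $i$ is short,}\\ Pu_i^*&\mbox{if $i$ is long,}\end{cases}\qquad T_{ij}=\langle\hat u_i,y_j\rangle.$$
If $i$ and $j$ have the same type, then $T_{ij}=\langle y_i,y_j\rangle$. If they have different types, then $\langle y_i,y_j\rangle=0$ and $T_{ij}+T_{ji}=\langle\hat u_i,\hat u_j\rangle=0$.

Let $G$ now be the Gram matrix of the $u_i$. The vectors $Pu_l^*$, $l\in S$, form the basis dual to $(u_l)_{l\in S}$ in its span. Hence $T$ is a principal submatrix of the principal pivot transform
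$$\begin{pmatrix}G_{SS}^{-1}&-G_{SS}^{-1}G_{SS^c}\\ G_{S^cS}G_{SS}^{-1}&G_{S^cS^c}-G_{S^cS}G_{SS}^{-1}G_{SS^c}\end{pmatrix}.$$
By Tucker's identity \cite[Section 4.1]{CPS}, the principal minor of this matrix on a set $U$ equals $\det G_{S\triangle U}/\det G_S$. So, for $U$ disjoint from $A$,
$$\mu(A\cup U)=\mu(A)\sqrt{\det T_U}\,\prod_{i\in U}a_i.$$
This is (\ref{detform}), with $c_i=a_i\|y_i\|$ and $\tau_{ij}=T_{ij}/(\|y_i\|\|y_j\|)$.

We have $\|y_i\|\in[\theta,1]$ for short $i$, and $\|y_i\|\in[1,1/\theta]$ for long $i$. Thus
\begin{equation}\label{rates}
\theta a_i\leq c_i(A)\leq a_i/\theta\qquad(i\notin A).
\end{equation}
In particular $\sum_ic_i\leq s$. Also, $A$ can be coupled to contain a Bernoulli set with parameters $\theta a_i/2$, so $\E|A|\geq\theta^2s/2$.

\medskip
\textit{\underline{Step 2: Screening}}.
Assume that $s\geq2$, and apply Lemma \ref{sample} to this Bernoulli set and to the vectors $\theta\hat u_i$. With probability at least $1-s^{-260}$,
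\begin{equation}\label{screen}
\sum_ia_i\langle\hat u_i,y\rangle^2\leq C(\log s)\|y\|^2\quad\mbox{whenever $y\perp\hat u_i$ for all $i\in A$}.
\end{equation}
Every $y_j$ satisfies this orthogonality condition. Indeed, if $i\in\eta$, then $u_i$ lies in the range of $P$. So $\langle u_i,Qu_j\rangle=0$ for short $j$, and $\langle u_i,Pu_j^*\rangle=\langle u_i,u_j^*\rangle=0$ for long $j$. If $i\in\zeta$, then $u_i^*$ lies in the range of $Q$, and the argument is the same.

We check that (\ref{screen}) implies (\ref{reg}) with $\Lambda_0=C\log s$. Taking $y=y_j$ gives the second bound. For the first, let $\widetilde T_{ij}=\sqrt{a_ia_j}\,T_{ij}$. Given a vector $\xi$, take $y=\sum_j\sqrt{a_j}\,\xi_jy_j$. The symmetric part of $T$ is the Gram matrix of the $y_j$, so $\|y\|^2=\langle\xi,\widetilde T\xi\rangle$. Then (\ref{screen}) reads
$$\|\widetilde T\xi\|^2\leq C(\log s)\langle\xi,\widetilde T\xi\rangle.$$
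Hence $\|M\|\leq\theta^{-1}\|\widetilde T\|\leq C\log s$.

The third bound is trivial for $i=j$. For $i\neq j$ we have $\omega_{ij}=c_j(A+i)/c_j(A)\geq\theta^2$ and $|\tau_{ij}|\leq\theta^{-2}$. Therefore
$$|\omega_{ijl}-\omega_{ij}|\leq\theta^{-2}|\omega_{ijl}^2-\omega_{ij}^2|\leq C(\tau_{il}^2+\tau_{jl}^2),$$
and the third bound follows from the second.

By Lemma \ref{det}, (H1) and (H3) hold with $\Lambda=C\log s$, for a large enough $C$ that we now fix. We also record that
\begin{equation}\label{Theta}
\Theta:=\max_{l\in J\setminus\zeta}\ \sum_{k\in J\setminus\zeta}c_k\tau_{lk}^2\quad\mbox{satisfies}\quad\Theta\leq s\ \mbox{ and }\ \P(\Theta>\Lambda)\leq s^{-250},
\end{equation}
where an empty maximum is $0$.

\medskip
\textit{\underline{Step 3: Fluctuations of $\zeta$ given $\eta$}}.
Fix $p\in[0,1)$ and $Z\subset J$. In this step, expectations refer to the law
$$\mu_{p,Z}(A)\propto\mu(A)\,(1-p)^{|\zeta|}\,\mathbf 1_{\{Z\subset\zeta\}}.$$
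For $l\in J\setminus Z$, let $\pi_l$ be the probability that $l\in\zeta$. Given real numbers $\beta_l$, put
$$Y=\sum_{l\in\zeta\setminus Z}\beta_l,\qquad\|\beta\|_\pi^2=\sum_{l\in J\setminus Z}\pi_l\beta_l^2.$$
We claim that, for some constant $C_1$,
\begin{equation}\label{claim}
\frac{\|\beta\|_\pi^2}{1+r}\leq\E[\Var(Y|\eta)]\leq\Var(Y)\leq\|\beta\|_\pi^2,\quad\mbox{where }r=C_1\min\big(1,(1-p)\E[\Theta]\big).
\end{equation}
By (\ref{dual}) and the operations that precede it, $(I\setminus S)\setminus Z$ is the random set of a zonotope. So the upper bound follows from Lemma \ref{gap}.

Given $\eta$, the set $\zeta\setminus Z$ has birth rates $c_l'=(1-p)c_l$. Let $L'$ be the corresponding generator. Then
$$\|\beta\|_\pi^2=-\E\big[(Y-\E[Y|\eta])\,L'Y\big].$$
The equality case of (\ref{bochner}) gives
$$\E[(L'Y)^2]\leq\|\beta\|_\pi^2+\E[\mathcal R],\qquad\mathcal R=\sum_{l,k\in J\setminus\zeta}c_l'c_k'\tau_{lk}^2|\beta_l||\beta_k|.$$
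By the Cauchy-Schwarz inequality, it is enough to prove that $\E[\mathcal R]\leq r\|\beta\|_\pi^2$.

Let $q_l=(1-p)\theta a_l/2$. By (\ref{rates}), $\zeta\setminus Z$ can be coupled to contain a Bernoulli set $B$ with parameters $q_l$. Hence $c_l'\leq Cq_l\leq C\pi_l$. On the one hand, this gives
$$\mathcal R\leq(1-p)\Theta\sum_lc_l'\beta_l^2\leq C(1-p)\Theta\|\beta\|_\pi^2.$$
On the other hand, $|\tau_{lk}|\leq|\langle Pu_l^*,Pu_k^*\rangle|$, and $Pu_l^*=0$ for all $l\in\zeta$, in particular for $l\in B$. Therefore
$$\mathcal R\leq C\,\Big\|P\Big(\sum_{l\in J\setminus Z}(q_l-\mathbf 1_{l\in B})\,|\beta_l|\,u_l^*(u_l^*)^T\Big)P\Big\|_{HS}^2.$$
Removing the two factors $P$ can only increase this norm. What remains is a sum of independent centred matrices, so $\E[\mathcal R]\leq C\sum_lq_l\beta_l^2\leq C\|\beta\|_\pi^2$. This proves (\ref{claim}).

\medskip
\textit{\underline{Step 4: Proof of (\ref{mainvar})}}.
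Step 3 did not use the assumption $s\geq2$. Taking $p=0$, $Z=\emptyset$ and $\beta_l=1$ gives
$$\Var(V_K)\geq\E[\Var(V_K|\eta)]\geq c\sum_{l\in J}a_l.$$
The proof of this lower bound applies equally with $(\eta,Q,u_i)$ in place of $(\zeta,P,u_l^*)$. Indeed, $Qu_i=0$ for $i\in\eta$, and $|\tau_{ij}|\leq\theta^{-2}|\langle Qu_i,Qu_j\rangle|$ for short $i,j$. So we also have $\Var(V_K)\geq c\sum_{i\notin J}a_i$. Conversely, Lemma \ref{gap} applied to $S$ and to $I\setminus S$ gives
$$\Var(V_K)\leq2\Var(|\eta|)+2\Var(|\zeta|)\leq2\,\E|A|\leq2s.$$

\medskip
\textit{\underline{Step 5: A weak Poincar\'e inequality}}.
We may now assume that $s$ is large. We reveal $\zeta$ gradually, as in the negative fields localisation of Chen and Eldan \cite{CE}. Give the elements of $\zeta$ independent uniform labels in $[0,1]$, and let $\zeta_p$ be the set of those with label at most $p$. Given the history up to time $p$, the law of $A$ is $\mu_{p,\zeta_p}$. An index $l\notin\zeta_p$ is revealed at rate $\pi_l/(1-p)$.

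Let $f$ be a function of $\eta$ alone, and put $\phi(p)=\E[\Var(f|\zeta_p)]$. When $l$ is revealed, the martingale $\E[f|\zeta_p]$ jumps by
$$\beta_l=\Cov(f,\mathbf 1_{l\in\zeta}\,|\,\zeta_p)/\pi_l.$$
This martingale has finite variation, so $-\phi'(p)=\E[\|\beta\|_\pi^2]/(1-p)$.

Under $\mu_{p,\zeta_p}$, and with this choice of $\beta$, we have $\|\beta\|_\pi^2=\Cov(f,Y)=\Cov(f,\E[Y|\eta])$. By (\ref{claim}), $\Var(\E[Y|\eta])\leq\frac r{1+r}\|\beta\|_\pi^2$. Hence
$$\|\beta\|_\pi^2\leq\frac r{1+r}\,\Var(f|\zeta_p).$$
Put $\kappa=1/(1+C_1)$. The two bounds on $r$, together with (\ref{Theta}) and the Cauchy-Schwarz inequality, give
\begin{align*}
-\phi'(p)&\leq\frac{1-\kappa}{1-p}\,\phi(p),\\
-\phi'(p)&\leq C_1\E\big[\Theta\,\Var(f|\zeta_p)\big]\leq C_1\Lambda\phi(p)+C_1s^{-124}\|f\|_4^2.
\end{align*}
We integrate the first inequality on $[0,1-1/\Lambda]$ and the second on $[1-1/\Lambda,1]$. This yields
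\begin{equation}\label{block}
\E[\Var(f|\zeta)]\geq e^{-C_1}\Lambda^{\kappa-1}\Var(f)-C_1s^{-124}\|f\|_4^2.
\end{equation}

Now let $f$ be any function of $A$, and put $\bar f=\E[f|\eta]$. Given $\zeta$, the set $\eta$ is the random set of a zonotope. By (\ref{dual}), the same is true of $\zeta$ given $\eta$. So Lemma \ref{gap} gives
$$\E[\Var(f|\zeta)]+\E[\Var(f|\eta)]\leq\cE(f).$$
It follows that $\Var(f)\leq\cE(f)+\Var(\bar f)$ and
$$\E[\Var(\bar f|\zeta)]\leq2\E[\Var(f|\zeta)]+2\|f-\bar f\|_2^2\leq2\cE(f).$$
Applying (\ref{block}) to $\bar f$, we obtain
$$\Var(f)\leq C\Lambda^{1-\kappa}\big(\cE(f)+s^{-124}\|f\|_4^2\big).$$
For large $s$, this gives (H2) with $\gamma=c\Lambda^{\kappa-1}\in[1/\Lambda,1]$.

\medskip
\textit{\underline{Step 6: Conclusion}}.
Proposition \ref{steinprop} applies to $V=|\eta|-|\zeta|$. Since $\Lambda=C\log s$, we have $\sqrt{\gamma/\Lambda}\,\log s\geq c(\log s)^{\kappa/2}$. Lemma \ref{upgrade} then gives
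$$d_{TV}(V_K,N_K)\leq C(\log s)^2\exp\big(-c(\log s)^{\kappa/2}\big).$$
As $s\geq s(K)$, this implies (\ref{maintv}) with the exponent $\kappa/3$. Together with (\ref{mainvar}), it also proves (\ref{iff}).\qed

\end{document}
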